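# On the Cost of Improving Helly's Bound for Removing Inequalities from Infeasible Linear Systems

Claude

*Autonomous unpublished manuscript*

**Abstract**

Given $p$ linear relations in $n$ variables, MIN ULR asks for a point that violates the fewest of them. Amaldi and Kann noted that Helly's theorem yields the performance ratio $n+1$. Solving random subsystems yields any ratio $r>1$ in time $(r/(r-1))^n$ times a polynomial, and hence the ratio $1+\delta n/\log p$ in randomized polynomial time for every $\delta>0$. We prove that for inequalities both bounds are sharp, the first up to a constant in the exponent and the second up to a constant factor. Unless FPT = W[1], the exponent $n$ cannot be replaced by $o(n)$ for any regular ratio $1<r(n)\le n^{1/2-\varepsilon}$, and no polynomial time algorithm has ratio $1+o(n/\log p)$. The latter holds on systems with $\log p=\lceil n^\alpha\rceil$, for each fixed rational $\alpha\in(1/2,1)$. Here $o(\cdot)$ is effective, and randomized algorithms are excluded under the randomized form of the hypothesis. For $r\ge2$ the same bounds hold for finding a solution of a system of inequalities with the fewest nonzero variables.

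**Keywords:** Linear inequalities, infeasible systems, sparse solutions, Helly's theorem, approximability, W[1]-hardness.

## 1 Introduction

An instance of MIN ULR$^{\mathcal R}$, with $\mathcal R\in\{=,\ge,>\}$, is a system $A\mathbf x\,\mathcal R\,\mathbf b$ with an integer matrix of size $p\times n$. The goal is a vector $\mathbf x\in\mathbb R^n$ violating the least number of relations. In the companion problem MIN RVLS$^{\mathcal R}$ the system is feasible, and the goal is a solution with the least number of nonzero variables. These problems model the repair of infeasible linear programs and the design of linear classifiers.

Amaldi and Kann [3] record two general algorithms for MIN ULR. Greer's method [14] finds the optimum in roughly $p^n$ steps, and Helly's theorem gives the ratio $n+1$ in polynomial time. The best polynomial time ratio known for halfspaces is $O(n/\log n)$, obtained by sampling (see [17, 10]). Similar ratios are known for equations [6, 2].

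Arora et al. [4] excluded the ratio $2^{\log^{1-\varepsilon}n}$ unless NP has quasi-polynomial algorithms, and [3] proves the same for MIN RVLS. Polynomial factors have lately been reached for related problems on lattices and codes (see [12]). Lower bounds on the running time are known for exact or nearly exact solutions [13, 19]. Others, for constant ratios [11] and for set cover [7], use the Exponential Time Hypothesis (ETH), whose refutation was announced in 2026 (see [1]). None of these results determines the best ratio for MIN ULR up to a constant factor.

We do so for inequalities, with the ratio expressed in terms of $n$ and $p$. The running time $(r/(r-1))^n$ joins the two algorithms of [3]: it is bounded at $r=n+1$ and equals $(p+1)^n$ at $r=1+1/p$. Assuming FPT $\ne$ W[1], we show that its exponent has the right order for all regular ratios up to $n^{1/2-\varepsilon}$, and that $n/\log p$ is the threshold for polynomial time. The systems that witness this threshold have more than $2^{\sqrt n}$ relations. We do not determine it for equations or for smaller $p$.

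A sharp bound calls for a reduction that creates a gap $r$ with only $O(r)$ variables per bit of the witness, up to a factor depending on the parameter. Two ideas make this possible. First, a few real variables can express exponentially many statements of the form "this word belongs to this short list", and inequalities can enforce implications between them. Second, we store the witness in an array all of whose lines belong to a nonlinear code. Any sparse solution then forces short lists for the whole witness.

Section 2 fixes the terminology and section 3 gives the upper bound. Section 4 prepares the codes for the main reduction, which is in section 5. Section 6 treats ratios close to one, section 7 derives the lower bounds, and section 8 lists what remains open.

## 2 Approximation and parameterized hardness

Logarithms are in base 2, $[h]=\{1,\dots,h\}$, and $|I|$ is the size of an instance $I$. A quantity is $o(f)$ if it is at most $f/g(n)$ for some computable, nondecreasing and unbounded function $g$.

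The hypothesis FPT $\ne$ W[1] says that $k$-CLIQUE cannot be solved in time $f(k)|I|^{O(1)}$ for any computable $f$. All our reductions are deterministic. They therefore also exclude randomized algorithms if no bounded-error algorithm solves $k$-CLIQUE in such time.

**Definition 1** A *$(k,\ell)$-instance* has $k$ variables with labels in $\{0,1\}^\ell$, and constraints on some pairs of distinct variables. Each constraint is a table of admissible pairs of labels. The instance is *$J$-list satisfiable* if there are sets $U_1,\dots,U_k$ of at most $J$ labels each such that every constraint, on $t$ and $t'$ say, admits a pair in $U_t\times U_{t'}$.

We use the following theorem of Guruswami, Ren and Sandeep, which builds on work of Barto and Kozik [5].

**Theorem 1 ([15])** *For every fixed $J\ge1$ it is W[1]-hard, with parameter $k$, to distinguish satisfiable $(k,\ell)$-instances from those that are not $J$-list satisfiable.*

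Thus no algorithm distinguishes them in time $f(k)2^{O(\ell)}$ unless FPT = W[1]. By adding unconstrained variables we may assume that $k$ exceeds any constant. By adding labels that no constraint admits we may assume that $\ell$ exceeds any computable function of $k$.

**Definition 2** For a rational-valued function $r(n)>1$ put
$$\Phi(n)=n\log\frac{r(n)}{r(n)-1}.$$
The ratio $r$ is *regular* if it is computable in time polynomial in $n$ and $\Phi(n+1)\le2\Phi(n)$ for all large $n$.

Constant ratios, $\lceil n^{1/3}\rceil+1$ and $1+1/n$ are examples.

## 3 Approximability of MIN ULR$^{\mathcal R}$ with $\mathcal R\in\{=,\ge,>\}$

The next bound is the benchmark for our hardness results. The algorithm is the familiar one, and the counting follows Clarkson [9] and Campi and Garatti [8]. We give a proof in order to cover degenerate systems and obtain the stated base.

**Proposition 2** *There is a randomized polynomial time algorithm that, for every $r>1$, approximates MIN ULR$^{\mathcal R}$ within $r$ with probability at least $(1-1/r)^n/(2p+n)$. This remains true when a feasible set of mandatory relations is added.*

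PROOF Replace each equation by two inequalities, and each strict inequality by a slightly tightened nonstrict one (see propositions 2 and 3 of [3]). Let $p'\le2p$ be the number of optional inequalities. Add a mandatory box containing a solution of every feasible subsystem.

Now relax the $i$th inequality of the whole system by $\eta^i$. For a suitable $\eta>0$ of polynomial size, no infeasible subsystem becomes feasible, by Farkas' lemma. Moreover, no point lies on $n+1$ bounding hyperplanes. Otherwise a dependency among their normals would make $\eta$ a root of a nonzero integer polynomial with coefficients of polynomial size.

Choose a size uniformly from $\{0,\dots,p'\}$, and then a uniformly random set $R$ of that many optional inequalities. Equivalently, choose $\theta$ uniformly in $[0,1]$ and keep each optional inequality with probability $\theta$. Compute the lexicographically smallest point $\mathbf x(R)$ satisfying $R$ and the mandatory inequalities, if there is one. The inequalities it satisfies were also feasible before the relaxation. Output a solution to them.

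Let $s$ be the optimum and $G$ a feasible set of $p'-s$ optional inequalities. If $rs\ge p'$, the choice $R=\emptyset$ succeeds, so assume $rs<p'$.

For a point $\mathbf x=\mathbf x(R)$ with $R\subseteq G$, let $B(\mathbf x)$ be the set of tight optional inequalities and $V(\mathbf x)$ the set of violated members of $G$. The point is a vertex and lies on exactly $n$ hyperplanes. Hence, for $R'\subseteq G$, we have $\mathbf x(R')=\mathbf x$ if and only if $B(\mathbf x)\subseteq R'\subseteq G\setminus V(\mathbf x)$. With $z=1-\theta$ this gives $\sum_{\mathbf x}\theta^{|B(\mathbf x)|}z^{|V(\mathbf x)|}=1$, that is,
$$\sum_{\mathbf x}z^{|V(\mathbf x)|}(1-z)^{|B(\mathbf x)|-n}=(1-z)^{-n}.$$

Each term is a power series in $z$ with nonnegative coefficients. Put $w=\lfloor(r-1)s\rfloor$. Only the terms with $|V(\mathbf x)|\le w$ contribute to degrees at most $w$, so their sum is at least
$$\sum_{i\le w}\binom{i+n-1}{i}z^i\ge\binom{w+n}{n}z^w.$$
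The event $R\subseteq G$ has probability $z^s$. The algorithm therefore succeeds with probability at least
$$\binom{w+n}{n}\int_0^1\theta^n(1-\theta)^{s+w}\,d\theta=\frac1{s+w+n+1}\prod_{i=1}^n\frac{w+i}{s+w+i}\ge\frac{(1-1/r)^n}{p'+n}.\qquad\square$$

By repetition, the ratio $r$ is reached with probability $2/3$ in time $2^{\Phi(n)}|I|^{O(1)}$. Since $2^{\Phi(n)}\le e^{n/(r-1)}$, this is polynomial for $r=1+\delta n/\log p$. The same holds for MIN RVLS: make the system mandatory and the equations $x_i=0$ optional.

## 4 Codes for the reduction

Both codes below are found by exhaustive search among polynomials of degree less than $L$ over a binary field. The values of a random such polynomial at any $L$ points are independent and uniform. The first lemma is a standard property of unbalanced expanders.

**Lemma 3** *Let $b\ge2$, $m=2b$, and let $L\ge4$ be a power of two. Call the elements of $[m]\times[16L]$ cells, and call a set of at most $mL/2$ cells light. In time $2^{O(bL\log L)}$ one can assign a set $\Gamma(c)$ of $m$ cells to each $c\in\{0,1\}^b$ so that, for every light set $S$:*

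*i) fewer than $L$ strings $c$ satisfy $\Gamma(c)\subseteq S$;*

*ii) for each such $c$ there are integers $\alpha_e$ with $|\alpha_e|\le2^L$ such that, whenever $\Gamma(c')\subseteq S$, the sum $\sum_{e\in\Gamma(c')}\alpha_e$ is $1$ if $c'=c$ and $0$ otherwise.*

PROOF Let $\Gamma(c)$ have one cell in each of the $m$ rows, as specified by the value at $c$ of a random polynomial over the field with $(16L)^m$ elements. Fix $s\le L$ strings and reveal their $ms$ cells in turn. Each repeats an earlier cell with conditional probability at most $1/16$. So at least half are repetitions with probability at most $2^{ms}16^{-ms/2}=2^{-2bs}$.

There are at most $2^{bs}$ choices of the strings, and $\sum_{s\ge1}2^{-bs}<1$. Hence for some polynomial any $s$ strings, $1\le s\le L$, cover more than $ms/2$ cells. This can be checked in the stated time, and it implies i).

It also implies that among any $s\le L$ strings one has a cell shared with no other. Removing such strings one at a time, we order the strings with $\Gamma(c)\subseteq S$ and select one cell for each, so that the incidence matrix is unitriangular. Its inverse has integer entries bounded by $2^L$, which gives ii). $\square$

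A *line* of the grid $[h]^v$ in direction $i$ is obtained by fixing every coordinate except the $i$th. Put
$$\beta=\frac1{160v},\qquad\kappa=\frac{\beta}{2^{v+1}}.$$

**Lemma 4** *Let $v\ge2$, let $h$ be even, and let $4\le L\le h^{v+1}$ and $a\ge4(v+2)\log h$. Let $\Sigma$ be the set of symbols consisting of $a$ data bits and $(20v-1)a$ free bits, and put $b=20vah$. In time $2^{O(bL)}$ one can find a code $\mathcal E\subseteq\Sigma^h$ such that:*

*i) any $s\le L$ distinct strings of $\mathcal E$ contain at least $2\beta hs$ distinct pairs (position, symbol);*

*ii) however the data bits of an array $W:[h]^v\to\Sigma$ are prescribed, its free bits can be chosen so that the restriction $W|_\lambda$ belongs to $\mathcal E$ for every line $\lambda$.*

PROOF Identify $\Sigma^h$ with the field with $2^b$ elements. Let $H(c)$ be the first $ah$ bits of the value at $c$ of a random polynomial, and put $\mathcal E=H^{-1}(0)$.

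A family of $s$ strings with fewer than $2\beta hs$ pairs is described by a sequence of $\lfloor2\beta hs\rfloor$ symbols and $hs$ pointers into it. There are at most $2^{ahs/4}(hL)^{hs}\le2^{ahs/2}$ descriptions. Each family lies in $\mathcal E$ with probability $2^{-ahs}$. Thus i) fails with probability at most $\sum_{s\ge1}2^{-ahs/2}\le1/3$.

Next fix the data bits of a string and a nonzero $\chi\in\{0,1\}^{ah}$. Arrange the signs $(-1)^{\chi\cdot H(c)}$ in an $N\times N$ matrix $M$, where $N=2^{(20v-1)ah/2}$. Rows are indexed by the free bits in the first $h/2$ positions, and columns by the other free bits. Four-wise independence gives $\mathbb E\operatorname{tr}((MM^T)^2)\le2N^3$.

Put $\sigma=2^{-2vah}$. The probability that one of these matrices has $\operatorname{tr}((MM^T)^2)>\sigma^4N^4$ is at most $2^{2ah}\cdot2/(\sigma^4N)\le1/4$. Exhaustive search therefore finds an $H$ for which i) holds and none of the traces exceeds $\sigma^4N^4$. Every $M$ then has spectral norm at most $\sigma N$.

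To prove ii), choose the free bits of $W$ at random. The probability that all lines lie in $\mathcal E$ is a positive multiple of
$$\sum_{(\chi_\lambda)}\mathbb E\prod_\lambda(-1)^{\chi_\lambda\cdot H(W|_\lambda)},\tag{1}$$
where each $\chi_\lambda$ ranges over $\{0,1\}^{ah}$. The all-zero family contributes 1.

Consider a family with $s\ge1$ nonzero members. Some direction $i$ contains $s'\ge s/v$ of them. Fix the free bits on the other lines of direction $i$, and cut the grid in half along the $i$th coordinate. A line of any other direction lies within one half. The conditional expectation thus has the form
$$N^{-2s'}\,\mathbf f^T(M_1\otimes\dots\otimes M_{s'})\,\mathbf g$$
with sign vectors $\mathbf f,\mathbf g$ of length $N^{s'}$. Its absolute value is at most $\sigma^{s'}\le2^{-2ahs}$. The nonzero families together contribute at most $(1+2^{-ah})^{vh^{v-1}}-1<1$ in absolute value, so (1) is positive. $\square$

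**Lemma 5** *If $B\subseteq[h]^v$ has density less than $\kappa^v$, there is a nonempty set $G$ disjoint from $B$ such that every line meeting $G$ has at least $(1-\beta/2)h$ points in $G$.*

PROOF For $D\subseteq[v]$, say that a point $z$ *passes* $D$ if $B$ has density less than $\kappa^{|D|}$ in the subgrid through $z$ with free coordinates $D$. Let $G$ be the set of points that pass every $D$. Taking $D=\emptyset$ shows that $G\cap B=\emptyset$.

All points pass $[v]$. By Markov's inequality, less than a fraction $\kappa$ of the points fail any other given $D$. Hence $G\ne\emptyset$.

Take a line of direction $i$ through a point $z\in G$. If $i\in D$, all its points pass $D$. If $i\notin D$, less than a fraction $\kappa$ of them fail $D$, because $z$ passes $D\cup\{i\}$. Since $2^v\kappa=\beta/2$, the claim follows. $\square$

## 5 Hardness of approximation for MIN RVLS

The following reduction is the core of the paper. Enumerating all small supports of a local gadget is also used by Lin and Zheng [18] for set cover. Recovering lists one dimension at a time is familiar from tensor codes [16]. The products of squares in (3) are those that make the moment curve neighborly.

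**Theorem 6** *For every $\varepsilon\in(0,1)$ there are constants $J$ and $C$ and a computable function $\ell_0$ with the following property. Given a $(k,\ell)$-instance with $\ell\ge\ell_0(k)$ and a rational $r$ with $1\le r\le\ell^{1-\varepsilon}$, one can construct in time $2^{O(\ell)}$ a number $K$ and a system of nonstrict inequalities in at most $Ck^3r\ell$ nonnegative variables such that:*

- *if the instance is satisfiable, some solution has at most $K$ nonzero variables;*
- *if it is not $J$-list satisfiable, no solution has at most $rK$ nonzero variables.*

*The coefficients are integers with $O(\ell)$ bits. All hidden constants depend only on $\varepsilon$.*

PROOF **Parameters.** Put $v=\lceil3/\varepsilon\rceil$, $\mu=\beta^{-(v+1)}$ and $J=\mu^{v-1}$. Let $\rho$ be the largest power of $1/2$ not exceeding $\beta/(J+1)^2$. We may assume $k\ge4(v+2)$.

Let $h$ be the least power of two with $(\rho h)^v\log h\ge\ell$, and put $d=\rho h$. Then $h^v\log h=O(\ell)$. Put
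$$a=k\log h,\qquad b=20vah,\qquad m=2b,\qquad K=vh^{v-1}m(1+2Jk),$$
and let $L$ be the least power of two that is at least $2v(1+2Jk)r/\kappa^v$. Then $K=O(k^2\ell)$, $L=O(kr)$ and $h^2=O(\ell^{2\varepsilon/3})$. So for a suitable $\ell_0$ the number $d$ is an integer and
$$hbL\log L\le\ell.\tag{2}$$
In particular $L\le h^{v+1}$. Take $\Gamma$ from lemma 3 and $\mathcal E$ from lemma 4. For a light set $S$ put $\Lambda(S)=\{c\in\mathcal E:\Gamma(c)\subseteq S\}$.

**Encoding an assignment.** Identify $[h]$ with the field with $h$ elements. A *codeword of dimension $i$* is the table of an $i$-variate polynomial over this field with degree less than $d$ in each variable. Represent the $2^\ell$ labels by distinct codewords of dimension $v$. An assignment then gives codewords $P_1,\dots,P_k$. By lemma 4 there is an array $W$ with data $(P_1(z),\dots,P_k(z))$ at each point $z$ and with all lines in $\mathcal E$.

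The *slab* of a line $\lambda$ of direction $i$ is the subgrid containing $\lambda$ whose free coordinates are $1,\dots,i$. A *word* for $\lambda$ is a table of field elements on this slab, read as a nonnegative integer with $h^i\log h$ bits. Let $w_{\lambda,t}$ be the restriction of $P_t$ to the slab.

**Variables.** For each line $\lambda$ and cell $e$ there is a variable $y_{\lambda,e}$, and there are variables $y_{\lambda,e,t,\nu}$ for $t\in[k]$ and $\nu\in[2J]$. We also write $y_{\lambda,e,t,0}$ for $y_{\lambda,e}$. This makes $16LK=O(k^3r\ell)$ variables.

A satisfying assignment and an array $W$ for it define an *intended point*:
$$y_{\lambda,e,t,\nu}=\begin{cases}w_{\lambda,t}^{\,\nu}&\text{if }e\in\Gamma(W|_\lambda),\\0&\text{otherwise,}\end{cases}\qquad0\le\nu\le2J,$$
with $0^0=1$. It has at most $K$ nonzero coordinates.

**Forms.** For a line $\lambda$ and a light set $S$ put
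$$E(\lambda,S)=\sum_{e\notin S}y_{\lambda,e}.$$
At an intended point this is a nonnegative integer, and it vanishes exactly when $W|_\lambda\in\Lambda(S)$.

Let $c\in\Lambda(S)$, with coefficients $\alpha_e$ from lemma 3. Let $t\in[k]$, and let $U$ be a set of at most $J$ words for $\lambda$. Define
$$\prod_{u\in U}(X-u)^2=\sum_\nu q_\nu X^\nu,\qquad F(\lambda,S,c,t,U)=\sum_e\alpha_e\sum_\nu q_\nu\,y_{\lambda,e,t,\nu}+\Delta\,E(\lambda,S),\tag{3}$$
where $\Delta=1+m2^{L+2Jh^v\log h}$.

Evaluate $F$ at an intended point. If $W|_\lambda\notin\Lambda(S)$, the last term makes it positive. If $W|_\lambda\in\Lambda(S)\setminus\{c\}$, it is zero. If $W|_\lambda=c$, it equals $\prod_{u\in U}(w_{\lambda,t}-u)^2$. So $F$ is a nonnegative integer, and it vanishes exactly when
$$W|_\lambda\in\Lambda(S)\quad\text{and}\quad\bigl(W|_\lambda=c\ \Rightarrow\ w_{\lambda,t}\in U\bigr).$$
For $U=\emptyset$ the form does not depend on $t$, and we call it $Z(\lambda,S,c)$. It vanishes exactly when $W|_\lambda\in\Lambda(S)\setminus\{c\}$. At intended points every form is at most $\Delta'=(m+1)\Delta$.

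**Inequalities.** We require all variables and all forms to be nonnegative. A *rule* "$f_1,\dots,f_s$ yield $f$" stands for the inequality
$$f\le\Delta'(f_1+\dots+f_s).$$
In any solution, if the premises vanish then so does $f$. Conversely, an intended point at which this implication holds satisfies the inequality, because a nonzero premise is at least 1. We include all instances of the following six rules, in which every set of cells is light.

1. $E(\lambda,S)$ and the forms $Z(\lambda,S,c)$ for all $c\in\Lambda(S)$ yield the constant 1.

2. Let distinct lines $\lambda,\lambda'$ meet at $z$, and let $c\in\Lambda(S)$. Then $E(\lambda,S)$, $E(\lambda',S')$ and the forms $Z(\lambda',S',c')$ for all $c'\in\Lambda(S')$ with $c'(z)=c(z)$ yield $Z(\lambda,S,c)$.

3. $F(\lambda,S,c,t,U)$ yields $F(\lambda,S,c,t,U')$ whenever $U\subseteq U'$ and $|U'|\le J$.

4. If $\lambda$ has direction 1, then $E(\lambda,S)$ yields $F(\lambda,S,c,t,\{u\})$, where $u$ is the $t$th data component of $c$.

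5. Let $\lambda$ have direction $i+1$, let $c\in\Lambda(S)$, and let $T$ be a set of at least $\beta h/2$ points of $\lambda$. For $z\in T$ let $\lambda_z$ be the line of direction $i$ through $z$. Choose a light set $S_z$ and a set $U_z$ of at most $J$ words for $\lambda_z$. The premises are $E(\lambda,S)$, all $E(\lambda_z,S_z)$, and all $F(\lambda_z,S_z,c',t,U_z)$ with $z\in T$, $c'\in\Lambda(S_z)$ and $c'(z)=c(z)$. They yield $F(\lambda,S,c,t,U)$, where $U$ consists of the codewords on the slab of $\lambda$ whose restriction to the slab of $\lambda_z$ lies in $U_z$ for every $z\in T$.

6. Let $\lambda$ have direction $v$. Suppose that a constraint on $t,t'$ admits no pair of labels represented in $U\times U'$. Then $F(\lambda,S,c,t,U)$ and $F(\lambda,S,c,t',U')$ yield $Z(\lambda,S,c)$.

Rule 5 is well defined because
$$|U|\le\max_{z\in T}|U_z|.\tag{4}$$
Indeed, two distinct codewords agree on fewer than $d$ of the slabs of the lines $\lambda_z$. As $\binom{J+1}{2}d<\beta h/2$, any $J+1$ or fewer codewords have pairwise distinct restrictions for some $z\in T$. This proves (4).

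In rule 5 the sets of cells are described by $O(hbL)$ bits, and the sets $U_z$ by $O(h\cdot h^{v-1}\log h)$ bits. By (2) there are $2^{O(\ell)}$ instances of this rule, and the other rules are counted likewise. The set $U$ is found by enumerating words. Thus the system is built in time $2^{O(\ell)}$, and its coefficients have $O(\ell)$ bits.

**Satisfiable instances.** Each rule is a true implication at an intended point. For rules 1, 3 and 4 this is immediate. In rule 2 the premises give $W(z)\ne c(z)$. In rule 5, if $W|_\lambda=c$ then each $W|_{\lambda_z}$ is one of the strings $c'$, so $w_{\lambda_z,t}\in U_z$ and hence $w_{\lambda,t}\in U$. In rule 6, $W|_\lambda=c$ would give $P_t\in U$ and $P_{t'}\in U'$, although the assignment satisfies the constraint. An intended point is therefore a solution.

**Sparse solutions.** Take any solution with at most $rK$ nonzero variables. We show that the instance is $J$-list satisfiable.

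Put $S_\lambda=\{e:y_{\lambda,e}\ne0\}$. Fewer than $2rK/(mL)\le\kappa^vh^{v-1}$ lines have a set $S_\lambda$ that is not light. Apply lemma 5 to their union, and call a line *good* if it meets the resulting set $G$. For a good line, $S_\lambda$ is light and $E(\lambda,S_\lambda)=0$.

On a good line, call $c\in\Lambda(S_\lambda)$ *live* if $Z(\lambda,S_\lambda,c)\ne0$. Let $\tau$ be the largest number of live strings on a good line. By rule 1 and lemma 3 we have $1\le\tau<L$. So lemma 4 i) applies to every family of live strings on a good line.

Take a good line with $\tau$ live strings. They contain at least $2\beta h\tau$ pairs (position, symbol), of which at most $\beta h\tau/2$ lie outside $G$. Hence they show at least $\beta\tau$ different symbols at some $z\in G$. The line of direction $v$ through $z$ is good. Either it is the same line, or by rule 2 its live strings show all these symbols too. We conclude that
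$$\text{some good line of direction }v\text{ has at least }\beta\tau\text{ live strings.}\tag{5}$$

Call a live string $c$ on a good line $\lambda$ of direction $i$ *resolved* if, for every $t$, there is a set $U$ with $|U|\le\mu^{i-1}$ and $F(\lambda,S_\lambda,c,t,U)=0$. Let $N_i$ be the largest number of unresolved live strings on a good line of direction $i$. Rule 4 gives $N_1=0$. We claim that, for $i<v$,
$$N_{i+1}\le(N_i+\tau/\mu)/\beta.\tag{6}$$

Let $\lambda$ be a good line of direction $i+1$. For $z\in\lambda\cap G$, the line $\lambda_z$ of direction $i$ through $z$ is good. Call a symbol *ambiguous at $z$* if it appears at $z$ in an unresolved live string of $\lambda_z$, or in more than $\mu$ live strings of $\lambda_z$. At most $N_i+\tau/\mu$ symbols are ambiguous at $z$.

Let $c$ be live on $\lambda$, suppose that $c(z)$ is not ambiguous at $z$, and fix $t$. At most $\mu$ live strings of $\lambda_z$ agree with $c$ at $z$, and all are resolved. Let $U_z$ be the union of their sets for $t$, so that $|U_z|\le\mu^i\le J$. By rule 3, $F(\lambda_z,S_{\lambda_z},c',t,U_z)=0$ for each of these strings $c'$. The same holds for the strings of $\Lambda(S_{\lambda_z})$ that are not live, by rule 3 applied to the empty set. If there are at least $\beta h/2$ such points $z\in\lambda\cap G$, then $c$ is resolved by rule 5 and (4).

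Consequently, an unresolved live string of $\lambda$ has an ambiguous symbol at all but at most $\beta h$ positions, where the exceptions include the positions outside $G$. If there are $s$ such strings, lemma 4 i) gives
$$2\beta hs\le h(N_i+\tau/\mu)+\beta hs,$$
which proves (6).

It follows that
$$N_v\le\frac\tau\mu\sum_{i=1}^{v-1}\beta^{-i}<\frac{\tau}{\mu}\,\beta^{-v}=\beta\tau.$$
By (5), some live string $c$ on a good line of direction $v$ is resolved. Let $U_1,\dots,U_k$ be its sets, each of size at most $J$. If some constraint admitted no pair of the labels they represent, rule 6 would contradict the fact that $c$ is live. Hence the instance is $J$-list satisfiable. $\square$

**Corollary 7** *The gap between $K$ and $rK$ in theorem 6 also holds for the optimum of MIN ULR$^{\ge}$, MIN ULR$^{>}$ and MIN RVLS$^{>}$, with the same variables and construction time $2^{O(\ell)}$.*

PROOF For MIN ULR$^\ge$, take $\lfloor rK\rfloor+1$ copies of each inequality, and add $y\le0$ for each variable $y$. For the strict versions, replace each $\mathbf a\mathbf x\ge b_0$ by $\mathbf a\mathbf x>b_0-\eta$. By Farkas' lemma, a suitable $\eta>0$ of polynomial size changes the feasibility of no subsystem on any subset of the variables. $\square$

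A MIN RVLS system produced from a negative instance may be infeasible. Linear programming detects this, so an approximation algorithm only needs to be run on feasible systems.

## 6 Hardness of approximation for ratios close to one

When $r$ is close to 1, the exponent $\Phi(n)$ is much larger than $n$. Each variable must then carry many bits of the witness.

**Proposition 8** *Given a $(k,\ell)$-instance and an integer $s$ with $4\le s\le\ell$, one can construct in time $k^{O(1)}2^{O(\ell)}$ a number $K$ and an instance of MIN ULR$^{\ge}$, or of MIN ULR$^{>}$, with at most $10k\ell/s$ variables. Its optimum is at most $K$ if the given instance is satisfiable, and exceeds $(1+2^{-s}/(2k))K$ otherwise.*

PROOF Put $Q=2^s$ and $m=\lceil4\ell/s\rceil$. A Hamming ball of radius $m/2$ in $[Q]^m$ has at most $2^mQ^{m/2}\le Q^{3m/4}$ elements. So we can greedily represent the labels by strings in $[Q]^m$ at pairwise distance greater than $m/2$. Note that $Q^m\le2^{5\ell}$.

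For $t\in[k]$ and $i\in[m]$ introduce variables $x_{ti}$ and $y_{ti}$. For $u\in[Q]$ put $F(t,i,u)=y_{ti}-2ux_{ti}+u^2$. A *pattern* $\pi$ assigns elements of $[Q]$ to at least $m/2$ positions, and thus agrees with at most one label. Let $F(t,\pi)$ be the sum of $F(t,i,\pi_i)$ over these positions. The mandatory inequalities are:

- $F(t,i,u)\ge0$, and $F(t,i,u)+F(t,i,u')\ge1$ for $u\ne u'$;
- $F(t,\pi)\ge1$ if $\pi$ agrees with no label;
- $F(t,\pi)+F(t',\pi')\ge1$ if $\pi,\pi'$ agree with labels that violate a constraint on $t,t'$.

Take $kmQ+1$ copies of each, and add the $kmQ$ inequalities $F(t,i,u)\le0$. Put $K=km(Q-1)$.

Given a satisfying assignment, let $x_{ti}$ be the $i$th entry of the string for the label of $t$, and let $y_{ti}=x_{ti}^2$. Exactly $K$ inequalities are violated.

Suppose instead that the instance is unsatisfiable. A point that violates a mandatory inequality has more than $kmQ\ge K+m$ violations. At any other point, at most one $F(t,i,u)$ vanishes for each pair $(t,i)$. If for every $t$ one vanished at $m/2$ or more positions, the resulting patterns would define a satisfying assignment. So in either case more than $K+m/2\ge(1+1/(2kQ))K$ inequalities are violated. The strict version is obtained as in corollary 7. $\square$

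## 7 Optimality of random sampling

**Theorem 9** *Let $\varepsilon>0$, and let $r$ be a regular ratio with $r(n)\le n^{1/2-\varepsilon}$ for all large $n$. Unless FPT = W[1], neither MIN ULR$^\ge$ nor MIN ULR$^>$ can be approximated within $r(n)$ in time*
$$\left(\frac{r(n)}{r(n)-1}\right)^{o(n)}|I|^{O(1)}.$$
*If $r(n)\ge2$, the same holds for MIN RVLS$^\ge$ and MIN RVLS$^>$.*

PROOF Suppose that an algorithm achieves the ratio in time $2^{\Phi(n)/g(n)}|I|^{O(1)}$. Take $J$ and an integer $C\ge1$ from theorem 6, and consider a $(k,\ell)$-instance as in theorem 1.

Put $D=512Ck^5$. Choose $n_0\ge D$ such that $g(n_0)\ge D$ and the assumptions on $r$ hold from $n_0$ on. We may assume that $\ell$ is large in terms of $k$, and in particular that $D\ell>\Phi(n_0)$.

For $n\ge n_0$ we have $\Phi(n)\ge n/r(n)\ge\sqrt n$. Let $n>n_0$ be the least integer with $\Phi(n)\ge D\ell$. By regularity $\Phi(n)\le2D\ell$. Hence $n\le(2D\ell)^2$ and
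$$r=r(n)\le(2D\ell)^{1-2\varepsilon}\le\ell^{1-\varepsilon}.$$
Put $R=r/(r-1)$, so that $n\ge D\ell/\log R$.

If $R\le256k^2$, then $\log R\le2(R-1)=2R/r\le512k^2/r$. Thus $n\ge Ck^3r\ell$, and theorem 6 and corollary 7 give a gap $r$ with at most $n$ variables. This case includes all $r\ge2$.

If $R>256k^2$, apply proposition 8 with $s=\min\{\ell,\lfloor\frac12\log R\rfloor\}$. The gap is at least $r$, since $2k2^s\le2k\sqrt R\le R-1=1/(r-1)$. The number of variables is at most $\max\{10k,\,40k\ell/\log R\}\le n$.

In both cases, add unused variables until there are exactly $n$, and run the algorithm. It returns a value at most $rK$ on the positive instances of theorem 1 and a larger value on the negative ones. Its running time is $2^{2D\ell/g(n)}2^{O(\ell)}=2^{O(\ell)}$. Hence FPT = W[1]. $\square$

**Theorem 10** *Let $\alpha\in(1/2,1)$ be rational. Unless FPT = W[1], none of MIN ULR$^\ge$, MIN ULR$^>$, MIN RVLS$^\ge$ and MIN RVLS$^>$ can be approximated in polynomial time within $1+o(n/\log p)$, even on systems with $\log p=\lceil n^\alpha\rceil$.*

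PROOF Suppose that the ratio $1+n/(g(n)\log p)$ is achieved. Choose $\varepsilon>0$ with $1/\alpha-1<1-\varepsilon$. Enlarge the constant $C$ of theorem 6 to an integer such that all the systems of section 5 have at most $2^{C\ell}$ relations. Given a $(k,\ell)$-instance, put
$$n=\lceil(C\ell)^{1/\alpha}\rceil,\qquad r=\frac{n}{Ck^3\ell}.$$
For $\ell$ large in terms of $k$ we have $2\le r\le\ell^{1-\varepsilon}$ and $g(n)\ge2k^3$.

Construct the system with gap $r$. Pad it with unused variables and trivially true relations until it has $n$ variables and $p=2^{\lceil n^\alpha\rceil}$ relations. Its size is still $2^{O(\ell)}$. As $\log p\ge C\ell$, the ratio of the algorithm on this system is at most $1+k^3r/g(n)\le r$. So the problem of theorem 1 is solved in time $2^{O(\ell)}$. $\square$

The bounds for MIN ULR extend to minimizing the number of examples misclassified by a hyperplane, when examples may be repeated. Before padding, homogenize the strict system with a new variable $x_{n+1}$ and add $p+1$ copies of $x_{n+1}>0$. Take the rows as positive examples and $p+1$ copies of the origin as negative ones. A hyperplane with at most $p$ errors has a nonnegative bias and $x_{n+1}>0$, so each correctly classified row gives a satisfied inequality. Conversely, a point of the system gives a hyperplane with a small positive bias and no more errors. The optimum is thus unchanged.

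## 8 Conclusions

Table 1 collects the results for strict and nonstrict inequalities.

| | achieved with randomization | excluded unless FPT = W[1] |
|---|---|---|
| MIN ULR and MIN RVLS, ratio in polynomial time | $1+\delta n/\log p$, every $\delta>0$ | $1+o(n/\log p)$ |
| MIN ULR, time for a regular ratio $1<r\le n^{1/2-\varepsilon}$ | $(r/(r-1))^{n}$ | $(r/(r-1))^{o(n)}$ |
| MIN RVLS, time for a regular ratio $2\le r\le n^{1/2-\varepsilon}$ | $2^{O(n/r)}$ | $2^{o(n/r)}$ |

Table 1: Running times omit factors polynomial in the input size. The last column applies to randomized algorithms under the randomized form of the hypothesis.

Under the latter hypothesis, polynomial time improves Helly's bound by any constant multiple of $\log p$, and in general by no more.

Two cases are not settled here. Our rules enumerate the supports of a gadget with more than $r$ cells, which confines $r$ to less than $\log p$. Is $n/\log p$ still the threshold, up to a constant factor, when $p\le2^{\sqrt n}$, and in particular when $p$ is polynomial in $n$? The rules also depend on nonnegativity. Is the threshold the same for MIN ULR$^=$?
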